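# Pairwise masked prediction: a sharp threshold for approximate identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hsu, Ravikumar and Risteski (2022) showed that predicting one token from another does not identify a discrete hidden Markov model (HMM), even when several such tasks are combined. Their counterexample is a three-state model and a slight rotation of it. This leaves open whether pairwise prediction misses the hidden states by a little or altogether.

We show that both occur, and we locate the sharp threshold between them. Suppose each of $k$ states has an anchor token, and each token survives random replacement with probability $\lambda$. Below $\lambda\approx k^{-1/4}$, finite projective planes give HMMs that agree on every pairwise task and have asymptotically unrelated states. Above this value, two pairwise tasks determine the model up to an error that vanishes with $k$, even when almost every token is noise. At the exact critical value, the failure occurs if and only if a projective plane with $k$ points exists.

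We also find the sharp threshold for a family of weaker conditions, running from anchors to sufficiently scattered emissions. There, generalized quadrangles show that our error rate is optimal.

## 1 Introduction

The simplest masked prediction task asks for one token given one other token, as in skip-gram training (Mikolov et al., 2013). Liu et al. (2022) proposed to judge such a task by whether its optimal predictor determines the model that generated the data. For discrete HMMs, they found that the tasks $x_2|x_1$, $x_1|x_2$, $x_3|x_1$ and $x_1|x_3$ together do not, whereas predicting two tokens jointly does.

This negative result does not say how much is lost. The two emission matrices in their example differ by less than $0.02$ in every entry. The known exact recovery results for pairwise statistics do not answer the question either. They assume anchor tokens (Stratos et al., 2016) or sufficiently scattered emissions (Huang et al., 2018). Both conditions require zeros in the emission matrix, so any amount of background noise violates them.

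In this work, we ask how far apart two HMMs with the same pairwise predictors can be. We answer in terms of two parameters of the true emission matrix: a signal level $\lambda$, and a scattering level $m$ that equals $k-1$ for anchors. Our findings are as follows.

- **The counterexample can be made as bad as possible.** There is an explicit threshold $\lambda_*$ between $\frac12m^{-1/4}$ and $m^{-1/4}$. Below it, all pairwise tasks together can fail to locate half of the hidden states. They can fail on almost all states if $m=o(k)$ or $m\ge k/2$.
- **No such example exists above the threshold.** There, the tasks $x_2|x_1$ and $x_3|x_1$ determine the model up to error $O((1-\lambda)^2/(\lambda^3m))$, for every invertible doubly stochastic transition matrix. This rate is optimal for $m\le k/2$. For anchors, the optimal rate is $(1-\lambda)^2/(\lambda^2k)$.

Section 2 gives the definitions and Section 3 states the results. Section 4 contains the main proofs, and the remaining ones are in the appendix. All results concern population-level predictors.

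## 2 Setup

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\Delta$ for the probability simplex in $\mathbb R^k$, and $\bar u=\mathbf 1/k$ for its center. The Euclidean norm is $\|\cdot\|$, the component of a vector $n$ orthogonal to $\mathbf 1$ is $n^\perp$, and $t_+=\max(t,0)$. Inequalities between vectors or matrices are entrywise.

### 2.1 Models

An HMM has hidden states $h_t\in[k]$, tokens $x_t\in[d]$, and parameters
$$T_{ij}=\Pr(h_{t+1}=i\mid h_t=j),\qquad O_{xj}=\Pr(x_t=x\mid h_t=j).$$
Every HMM in this paper satisfies the assumptions of Liu et al.: $T$ is doubly stochastic, $h_1$ is uniform, no row of $O$ is zero, and $\operatorname{rank}T=\operatorname{rank}O=k$. The posterior $\phi(x)\in\Delta$ of $h_t$ given $x_t=x$ is then row $x$ of $O$, normalized to sum to one.

Our examples use the chain $T_\alpha=\alpha I+(1-\alpha)J/k$, with any $\alpha\in(0,1)$.

### 2.2 Masked prediction tasks

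With one-hot tokens and squared loss, the optimal predictor for the pairwise task $x_s|x_t$ is the conditional law of $x_s$ given $x_t$. We call two HMMs *equivalent* if their optimal predictors agree for $x_2|x_1$ and for $x_3|x_1$.

**Lemma 1.** *Two HMMs $(O,T)$ and $(\tilde O,\tilde T)$ are equivalent if and only if $\tilde O=OR$ and $\tilde T=R^\top TR$ for an orthogonal matrix $R$ with $R\mathbf 1=\mathbf 1$. In that case $\tilde\phi=R^\top\phi$, and the optimal predictors agree for every pairwise task.*

Liu et al. (Section 4.2) derived this form when both emission matrices have constant row sums. The general case is proved in Appendix A.1.

Relabeling the states corresponds to a permutation matrix $R=\Pi$. We therefore measure the distance between equivalent models by
$$\operatorname{err}(R)=\min_\Pi\frac{\|R-\Pi\|_F^2}{2k}=1-\max_\Pi\frac{\operatorname{tr}(\Pi^\top R)}k .$$
Averaging over $\Pi$ shows that $\operatorname{err}(R)<1$ when $R\mathbf 1=\mathbf 1$.

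After whitening by $OO^\top=\tilde O\tilde O^\top$, the emission vectors of each model are orthonormal, and the entries of $R$ are the inner products between the two families. Thus $1-\operatorname{err}(R)$ is the average cosine between matched states under the best labeling. That labeling also satisfies $\frac1k\|\tilde T-\Pi^\top T\Pi\|_F^2\le8\operatorname{err}(R)$, since $T$ has operator norm one.

### 2.3 Assumptions

For an integer $1\le m\le k-1$ and for $0<\lambda\le1$, let
$$K_m=\Big\{u\in\Delta:\|u\|^2\le\frac1{k-m}\Big\},\qquad K_{\lambda,m}=\lambda K_m+(1-\lambda)\bar u .$$

**Definition (Scattered HMM).** An HMM is *$(\lambda,m)$-scattered* if the convex hull of its posteriors $\phi(1),\dots,\phi(d)$ contains $K_{\lambda,m}$.

For $\lambda=1$, this is the expanded sufficiently scattered condition (Lin et al., 2015; Barbarino et al., 2025). The set $K_1$ is the ball inscribed in $\Delta$. At the other end $K_{k-1}=\Delta$, so the condition says that every state has an *anchor*, a token that no other state emits. Intermediate values need no anchors. For example, an HMM whose posteriors include the uniform distribution on every pair of states is $(1,k-4)$-scattered.

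The parameter $\lambda$ accounts for noise. Suppose each token is kept with probability $\lambda$ and is otherwise replaced by an independent draw from the token marginal. This *$\lambda$-corruption* multiplies $O$ on the right by $\lambda I+(1-\lambda)J/k$. It turns a $(1,m)$-scattered HMM into a $(\lambda,m)$-scattered one.

Every HMM is $(\lambda,m)$-scattered for some $\lambda>0$, because its posteriors span $\mathbb R^k$ and $\bar u$ is a strictly positive combination of them.

**Definition (Ambiguity).** $\operatorname{Amb}(k,m,\lambda)$ is the supremum of $\operatorname{err}(R)$ over all equivalent pairs of $k$-state HMMs, on any finite vocabulary, in which the first model is $(\lambda,m)$-scattered.

Our upper bounds therefore put no scattering condition on the competing model. Our lower bounds remain true if both models must be scattered.

### 2.4 Finite geometries

Our examples use three classical objects (Paley, 1933; Payne and Thas, 1984; Brouwer and Haemers, 2012).

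- A *projective plane* of order $q\ge2$ is given by a $0/1$ matrix $A$ of size $q^2+q+1$ with $AA^\top=A^\top A=qI+J$. Its rows are called points and its columns lines. One exists for every prime power $q$.
- A *generalized quadrangle* of order $(q,q^2)$ exists for every prime power $q$. Its collinearity graph has $(q+1)(q^3+1)$ vertices and is regular of degree $q(q^2+1)$. Its eigenvalues on $\mathbf 1^\perp$ are $q-1$ and $-q^2-1$.
- For every prime power $v\equiv3\pmod4$, the *Paley tournament* gives a skew-symmetric $v\times v$ matrix $C$ with entries in $\{0,\pm1\}$, such that $C\mathbf 1=0$ and $CC^\top=vI-J$.

## 3 Approximate identifiability from pairwise prediction

### 3.1 A sharp threshold

We start with an example. Take a projective plane of order $q$, and let $d=k=q^2+q+1$ and $\lambda=\sqrt q/(q+1)\sim k^{-1/4}$. Consider two HMMs with transition matrix $T_\alpha$ and emission matrices
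$$O=\lambda I+(1-\lambda)J/k,\qquad \tilde O=A/(q+1).$$
In the first, a state is a point, which is emitted with probability $\lambda$ and otherwise replaced by a uniform point. In the second, a state is a line, and it emits a uniform point of that line.

These models are equivalent, and their error is at least $1-q^{-1/2}$ (Section 4.1). They also generate very different data. Three consecutive tokens lie on a common line with probability at least $\alpha^2$ in the second model, and $O(1/q)$ in the first.

To state the general result, define $\lambda_*=\lambda_*(k,m)$ by
$$\lambda_*^4=\max_{0\le a\le1}g(a),\qquad g(a)=a^2\left(\frac{a^2}k+(1-a)^2\Big(\frac1m-\frac1k\Big)\right).\tag{1}$$
Since $g(1/2)=1/(16m)$ and $g(a)\le a^2/m$, we have
$$\tfrac12m^{-1/4}\le\lambda_*\le m^{-1/4}.$$
If $m\ge k/2$, the maximum is at $a=1$ and $\lambda_*=k^{-1/4}$. If $m=o(k)$, then $\lambda_*\sim\frac12m^{-1/4}$.

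**Theorem 1 (Nonidentifiability below the threshold).** *Fix $\varepsilon>0$ and let $m\to\infty$, with $k>m$ and $\lambda\le(1-\varepsilon)\lambda_*$. Then $\operatorname{Amb}(k,m,\lambda)\ge\frac12-o(1)$. If also $m=o(k)$ or $m\ge k/2$, then $\operatorname{Amb}(k,m,\lambda)\to1$.*

The threshold in Theorem 1 cannot be raised by any constant factor:

**Theorem 2 (Approximate identifiability above the threshold).** *For $4\le m\le k-1$ and $\lambda_*<\lambda\le1$,*
$$\operatorname{Amb}(k,m,\lambda)\le\frac{1500}{(1-\lambda_*^2/\lambda^2)^2}\cdot\frac{(1-\lambda)^2}{\lambda^3m}.$$

In particular, the ambiguity is $O_\varepsilon(m^{-1/4})$ as soon as $\lambda\ge(1+\varepsilon)\lambda_*$. The rate is also optimal:

**Theorem 3 (Tightness of the rate).** *For $4\le m\le k/2$ and $\lambda_*\le\lambda\le1$,*
$$\operatorname{Amb}(k,m,\lambda)\ge\frac1{20000}\cdot\frac{(1-\lambda)^2}{\lambda^3m}.$$

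We have not optimized the two numerical constants. The main step toward Theorem 2 is a statement about orthogonal matrices that does not depend on the dimension.

**Lemma 2 (Rigidity).** *Let $R=P-N$ be an orthogonal matrix, where $P\ge0$ and $N$ is any real matrix. Denote the columns of $P$ and $N$ by $p_j$ and $n_j$, and put*
$$\eta=\max_j\|n_j\|,\qquad\kappa=\max_j\|n_j\|\,(\|p_j\|_1+2).$$
*If $\kappa<1$, then $\operatorname{err}(R)\le31\,\eta\kappa/(1-\kappa)^2$.*

A small negative part alone would not suffice. The orthogonal matrix in the example above has $\|n_j\|\sim q^{-1/2}$ and $\|p_j\|_1\sim q^{1/2}$. So $\eta\to0$ and $\kappa\to1$, while the error tends to one. Hence the constant $1$ in the condition on $\kappa$ is optimal.

*Proof sketch for Theorem 2.* The posteriors of the competing model are nonnegative. By convex duality, each column of $R$ then splits as $p-n$, where $\|p\|_1$ and a multiple of $\|n^\perp\|$ share a budget of $1/\lambda$. The variable $a$ in (1) is the share spent on $p$. For $\lambda>\lambda_*$, no division of the budget lets $\|p\|_1\|n\|$ reach one, and Lemma 2 applies.

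The threshold also governs individual emission matrices:

**Corollary (Token corruption).** *Fix $\varepsilon>0$, let $k\to\infty$, and apply $\lambda$-corruption to any $(1,\lceil k/2\rceil)$-scattered HMM.*

1. *If $\lambda\ge(1+\varepsilon)k^{-1/4}$, every HMM equivalent to the corrupted one has error $O_\varepsilon(k^{-1/4})$.*
2. *If $\lambda\le(1-\varepsilon)k^{-1/4}$ and $T=T_\alpha$, some HMM equivalent to the corrupted one has error $1-o(1)$.*

The second task $x_3|x_1$ is essential for the positive results. If $O=\lambda I+(1-\lambda)J/k$, then $(O,T_\alpha)$ and $(I,T_{\lambda^2\alpha})$ agree on $x_2|x_1$ for every $k$. One task therefore cannot separate noisy emissions from fast mixing.

### 3.2 Beyond asymptotics: noisy anchors

For $m=k-1$, we can describe the critical point exactly.

**Theorem 4 (The critical point).** *Let $k\ge21$. Let $q\ge4$ be the real number with $k=q^2+q+1$, and put $\lambda_c=\sqrt q/(q+1)$.*

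*(a) If $\lambda\le\lambda_c$ and a projective plane with $k$ points exists, then $\operatorname{Amb}(k,k-1,\lambda)\ge1-q^{-1/2}$.*

*(b) Suppose that $\lambda>\lambda_c$, or that $\lambda=\lambda_c$ and no such plane exists. Then every HMM equivalent to a $(\lambda,k-1)$-scattered HMM can be relabeled so that $R_{ii}\ge1-\frac1{2\sqrt q}$ for every state $i$. Moreover,*
$$\frac1{54}\cdot\frac{(1-\lambda)^2}{\lambda^2k}\le\operatorname{Amb}(k,k-1,\lambda)\le38\cdot\frac{(1-\lambda)^2}{\lambda^2k}.\tag{2}$$

For instance, the ambiguity at $\lambda_c$ is at least $2/3$ with $91$ states. It is below $0.16$ with $111$ states, because there is no plane of order ten (Lam et al., 1989). With $157$ states it is either below $0.15$ or above $0.71$. Deciding which is the same as deciding whether a plane of order twelve exists.

## 4 Proofs

We prove Theorem 1 in Section 4.1, Theorem 2 in Section 4.2, and Lemma 2 in Section 4.3. Section 4.4 proves Theorem 4, except for (2). Theorem 3 and (2) are proved in Appendix B.

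Throughout, let
$$L=\frac{1-\lambda}\lambda,\qquad\sigma=\Big(\frac1m-\frac1k\Big)^{-1/2}.$$
Call $R$ *admissible* if it is orthogonal, $R\mathbf 1=\mathbf 1$, and $R^\top u\ge0$ for all $u\in K_{\lambda,m}$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *$\operatorname{Amb}(k,m,\lambda)$ is the supremum of $\operatorname{err}(R)$ over admissible $R$. If both $R$ and $R^\top$ are admissible, then $R$ relates two equivalent HMMs that are both $(\lambda,m)$-scattered.*

**Lemma 4.** *An orthogonal matrix $R$ with $R\mathbf 1=\mathbf 1$ is admissible if and only if each of its columns can be written as $r=p-n$ with*
$$p\ge0,\qquad\mathbf 1^\top n+\sigma\|n^\perp\|\le L.\tag{3}$$

All our examples are assembled from blocks. Let $S$ be an orthogonal matrix of size $v\le k$ that fixes $\mathbf 1$. Write $R[S]$ for the $k\times k$ block diagonal matrix with $\lfloor k/v\rfloor$ copies of $S$, followed by an identity block. The identity columns satisfy (3) with $n=0$. If every entry of $S$ is at most $1-t$, then
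$$\operatorname{err}(R[S])\ge t\cdot\frac vk\Big\lfloor\frac kv\Big\rfloor\ge t\cdot\max\Big\{\frac12,\ \frac vk,\ 1-\frac vk\Big\}.\tag{4}$$
In each construction, the proof of admissibility applies equally to the transpose.

### 4.1 Proof of Theorem 1: nonidentifiability from projective planes

Given a plane of order $q$, put
$$v=q^2+q+1,\qquad c=\frac1{q+1+\sqrt q}=\frac{q+1-\sqrt q}v,\qquad S_q=\frac{A-cJ}{\sqrt q}.$$
The matrix $S_q$ fixes $\mathbf 1$. On $\mathbf 1^\perp$ it acts as $A/\sqrt q$, which maps $\mathbf 1^\perp$ isometrically to itself. So $S_q$ is orthogonal, and its entries lie in $[-q^{-3/2},q^{-1/2}]$. In the example of Section 3.1, $\tilde O=OS_q$.

We now choose the size of the plane. Let $a$ attain the maximum in (1). From $1/(16m)\le g(a)\le a^2/m$ we get $a\ge1/4$. The number $b_0=(a/\lambda_*)^4$ therefore satisfies
$$\frac m{16}\le b_0\le16m,\qquad\frac1{b_0}=\frac1k+\frac{(1-a)^2}{a^2\sigma^2}.$$
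Put $b=\lceil b_0\rceil$. The identity above gives $b\le k$ and $\sigma\sqrt{1/b-1/k}\le(1-a)/a$. Let $q$ be the largest prime with $v\le b$. Since $b\to\infty$, the prime number theorem gives $q\sim\sqrt b$.

Consider a column $r$ of $R[S_q]$ that belongs to a copy of $S_q$. Choose $b$ coordinates that include those of this copy. Let $n$ equal $q^{-3/2}$ on these coordinates and zero elsewhere. Then $p=r+n\ge0$, and
$$\mathbf 1^\top n+\sigma\|n^\perp\|=\frac b{q^{3/2}}\Big(1+\sigma\sqrt{\tfrac1b-\tfrac1k}\Big)\le\frac b{q^{3/2}a}=\frac b{q^{3/2}b_0^{1/4}}\cdot\frac1{\lambda_*}=\frac{1+o(1)}{\lambda_*}.$$
On the other hand, $L\ge(1+\varepsilon)/\lambda_*-1$ and $\lambda_*\to0$. So (3) holds for large $m$, and $R[S_q]$ is admissible.

By (4) with $t=1-q^{-1/2}$, the error is at least $\frac12-o(1)$. If $m=o(k)$, then $v/k\to0$. If $m\ge k/2$, then $a=1$, so $b=k$ and $v/k\to1$. In both cases (4) gives error $1-o(1)$. ∎

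### 4.2 Proof of Theorem 2: approximate identifiability

Let $R$ be admissible, and split each column as in (3). Fix a column $r=p-n$, and put $\ell=\mathbf 1^\top n=\|p\|_1-1$.

Since $\|p\|_1\ge\|p\|\ge1-\|n\|$, we have $-\|n\|\le\ell\le L$. Hence both $|\ell|$ and $\sigma\|n^\perp\|$ are at most $L+\|n\|$, and
$$\|n\|^2=\frac{\ell^2}k+\|n^\perp\|^2\le\frac{(L+\|n\|)^2}m.$$
As $m\ge4$, this gives $\|n\|\le\bar\eta:=2L/\sqrt m$.

Put $\gamma=1-\lambda_*^2/\lambda^2$. The bound to be proved equals $375\bar\eta^2/(\gamma^2\lambda)$. It exceeds one if $\bar\eta>\gamma/4$, so we may assume $\bar\eta\le\gamma/4$. Then $\|p\|_1\ge3/4$, and therefore $|\ell|\le\|p\|_1$.

Let $a=\lambda\|p\|_1$. Condition (3) says that $\sigma\|n^\perp\|\le(1-a)/\lambda$, so $a\in[0,1]$ and
$$\|n\|^2\|p\|_1^2\le\frac{a^2}{\lambda^4}\Big(\frac{a^2}k+\frac{(1-a)^2}{\sigma^2}\Big)\le\frac{\lambda_*^4}{\lambda^4}.$$
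In the notation of Lemma 2, we conclude that $\kappa\le1-\gamma+2\bar\eta\le1-\gamma/2$. We also have $\eta\le\bar\eta$, and $\kappa\le3\bar\eta/\lambda$ because $\|p\|_1\le1/\lambda$. Lemma 2 gives $\operatorname{err}(R)\le372\bar\eta^2/(\gamma^2\lambda)$. ∎

*Proof of the Corollary.* Part 1 is Theorem 2 with $m=\lceil k/2\rceil$. For part 2, take the matrix $R$ of Section 4.1 with $m=k-1$. Every posterior of the corrupted model $(O,T_\alpha)$ lies in $K_{\lambda,k-1}$, so $OR\ge0$. Since $R^\top T_\alpha R=T_\alpha$, the HMM $(OR,T_\alpha)$ is equivalent to it by Lemma 1. ∎

### 4.3 Proof of Lemma 2: rigidity of nearly nonnegative orthogonal matrices

Write $\eta_j=\|n_j\|$ and $h=(1-\kappa)/2$.

**Step 1: a row rarely contains two large entries.** We have $P^\top P=I+F+N^\top N$, where $F=R^\top N+N^\top R$ satisfies $\|F\|_F^2\le4k\eta^2$. For $i\ne j$, Cauchy–Schwarz gives
$$\sum_lP_{li}P_{lj}-\eta_i\eta_j\le F_{ij}.$$
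The function $t\mapsto(t-\eta_i\eta_j)_+^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. It follows that
$$\sum_lD_l\le4k\eta^2,\qquad\text{where } D_l=\sum_{i\ne j}(P_{li}P_{lj}-\eta_i\eta_j)_+^2\tag{5}$$
and the last sum runs over ordered pairs.

**Step 2: the large entries contain a nearly perfect matching.** Put $w_{lj}=(P_{lj}^2-\eta_j^2)_+$. Since $w_{lj}\ge P_{lj}(P_{lj}-\eta_j)$ and $\|p_j\|^2\ge1-2\eta_j$, each column satisfies
$$\sum_lw_{lj}\ge1-2\eta_j-\eta_j\|p_j\|_1\ge2h.\tag{6}$$
The inequality $(y^2-\eta_i^2)(z^2-\eta_j^2)\le(yz-\eta_i\eta_j)^2$ shows that each row satisfies
$$\sum_{i\ne j}w_{li}w_{lj}\le D_l.\tag{7}$$

Choose a maximal matching of rows to columns among the entries with $w_{lj}\ge h$. Let $U$ be the set of unmatched columns, so that $|U|$ rows are also unmatched. Put $W_l=\sum_{j\in U}w_{lj}$.

If row $l$ is matched, then (7) gives $W_l\le D_l/h$. If it is unmatched, maximality gives $w_{lj}<h$ for all $j\in U$. In that case (7) gives $W_l^2\le hW_l+D_l$, and hence $W_l\le h+D_l/h$. Summing over rows and using (5) and (6),
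$$2h|U|\le\sum_lW_l\le h|U|+\frac{4k\eta^2}h,\qquad\text{so}\qquad|U|\le\frac{4k\eta^2}{h^2}.$$

**Step 3: the matched entries are close to one.** Suppose row $l$ is matched to column $i$. Then $P_{li}\ge\sqrt h$. Also $P_{li}>\eta_i$, so $R_{li}>0$. With $c_j=\eta\eta_j/\sqrt h$, we have
$$\sqrt h\,(P_{lj}-c_j)\le P_{li}P_{lj}-\eta_i\eta_j\qquad(j\ne i).$$
For $y,c\ge0$ we have $y^2\le2cy+(y-c)_+^2$. Therefore $\sum_{j\ne i}P_{lj}^2\le2\sum_jc_jP_{lj}+D_l/h$, and
$$1-R_{li}\le1-R_{li}^2=\sum_{j\ne i}R_{lj}^2\le4\sum_jc_jP_{lj}+\frac{2D_l}h+2\sum_jN_{lj}^2.$$

Extend the matching to a permutation $\Pi$. Each added pair contributes at most $2$ to $k-\operatorname{tr}(\Pi^\top R)$. Summing over all rows, and using (5) and $\eta_j\|p_j\|_1\le\kappa$, we obtain
$$\operatorname{err}(R)\le\frac{4\eta\kappa}{\sqrt h}+\frac{8\eta^2}h+2\eta^2+\frac{8\eta^2}{h^2}\le\frac{4\sqrt2\,\eta\kappa+50\eta^2}{(1-\kappa)^2}.$$
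Since $\eta\le\kappa/2$, the lemma follows. ∎

### 4.4 Proof of Theorem 4: the critical point

For $m=k-1$, the vertices of $K_{\lambda,m}$ are $\lambda e_i+(1-\lambda)\bar u$. So an orthogonal matrix fixing $\mathbf 1$ is admissible exactly when all its entries are at least $-\delta$, where $\delta=L/k$. At $\lambda=\lambda_c$ we have $\delta=c/\sqrt q$, with $c$ as in Section 4.1. Thus $S_q$ is admissible for $\lambda\le\lambda_c$, which proves (a).

For (b), let $R$ be admissible and define $A=\sqrt qR+cJ$. This matrix is nonnegative, and it is strictly positive if $\lambda>\lambda_c$. Its rows and columns sum to $q+1$, and $AA^\top=A^\top A=qI+J$. Two facts follow.

1. Any two entries in the same row, or in the same column, have product at most one.
2. In each row and column, the sum of the entries equals the sum of their squares. So if its entries are all at most one, it is a $0/1$ vector.

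**Case 1: some row has all its entries at most one.** This row is a $0/1$ vector. By the two facts, so is every column in which it has a one. Any other row has inner product one with this row, so it has a positive entry in one of those columns. That entry equals one, and the two facts show that this other row is also a $0/1$ vector.

Hence $A$ is a projective plane. It has zero entries, so $\lambda=\lambda_c$. This is excluded in (b).

**Case 2: every row has an entry larger than one.** By the first fact, these entries lie in distinct columns. Relabel the competing model so that they lie on the diagonal.

Let $\rho=A_{ii}>1$. The other entries of row $i$ are at most $1/\rho$, so
$$q+1\le\rho^2+\frac{q+1-\rho}\rho,\qquad\text{that is,}\qquad(\rho-1)(\rho^2+\rho-q-1)\ge0.$$
It follows that $\rho\ge\sqrt{q+5/4}-\frac12\ge\sqrt q+c-\frac12$. Therefore $R_{ii}=(\rho-c)/\sqrt q\ge1-\frac1{2\sqrt q}$. The bounds (2) are proved in Appendix B.2. ∎

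## 5 Related works

**Masked prediction.** The framework and the idea of rotating an HMM about the all-ones axis are due to Liu et al. (2022). We reuse their three-dimensional rotation in the low-noise case of Theorem 3. By their positive result, jointly predicting two of three adjacent tokens distinguishes every pair of distinct models that we construct. Cai and Shi (2026) study a different quantitative question: how well nearly optimal masked predictors determine a joint distribution.

**Pairwise statistics and nonnegative factorization.** Stratos et al. (2016) learn HMMs with anchors. Huang et al. (2018) recover sufficiently scattered HMMs from co-occurrences by minimizing a determinant. By Lemma 1, our problem concerns nonnegative factorizations of $OO^\top$. The case $\lambda=1$ of Theorem 2 therefore also follows from the uniqueness theorem of Huang et al. (2014). Krone and Kubjas (2019) study local uniqueness of such factorizations.

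The sets $K_m$ come from the work of Lin et al. (2015) and Barbarino et al. (2025), and Lemma 4 is a shifted form of the dual cone description in the latter. Barbarino et al. prove that minimum-volume factorization tolerates arbitrary perturbations whose size is polynomially small in the rank. Our setting has exact statistics and an orthogonal ambiguity, and it allows the posteriors to shrink almost to the center of the simplex. We know of no earlier sharp threshold or optimal rate in this regime.

**Extremal combinatorics.** Step 1 of Lemma 2 is a weighted version of the count of Kővári, Sós and Turán (1954) for graphs without four-cycles, where projective planes are the extremal examples. Ryser (1952) showed that normal *integer* solutions of $AA^\top=qI+J$ give projective planes. Section 4.4 uses the same comparison of sums with sums of squares for nonnegative real solutions.

The entrywise cube in Appendix B.2 is the argument behind the Krein conditions. The quadrangles that we use are known to be extremal for those conditions (Cameron et al., 1978). One-sided constraints on inner products also arise for codes just outside the Plotkin range (Tietäväinen, 1980).

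## 6 Conclusion

We measured the failure of pairwise masked prediction on discrete HMMs. Below an explicit signal level, the small rotation of Liu et al. can be replaced by one that changes the hidden states completely. Above that level, every equivalent model is close to the truth when $m$ is large.

Several questions remain. For $k/2<m<k-1$, we know the threshold but not the optimal rate throughout. Our guarantees are in a Euclidean metric and do not bound total variation. We assumed that both models are doubly stochastic, and the threshold could move without this assumption. Finally, we do not know whether an efficient algorithm can recover the states all the way down to $\lambda_*$.

## A Missing proofs for the helper lemmas

### A.1 Proof of Lemma 1

Let $D=\operatorname{diag}(O\mathbf 1)$ and $F_t=OT^tO^\top D^{-1}$. For $t\ge1$, the matrix $F_t$ is the optimal predictor for $x_{1+t}|x_1$. Replacing $T$ by $T^\top$ gives the predictor for $x_1|x_{1+t}$.

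If $\tilde O=OR$ and $\tilde T=R^\top TR$ as in the statement, then $\tilde D=D$. So all these matrices agree, and $\tilde\phi=R^\top\phi$.

Conversely, suppose $F_1$ and $F_2$ agree for the two models. The rank assumptions give $F_2^\dagger=(O^\top D^{-1})^\dagger T^{-2}O^\dagger$. Hence the matrix $F_0=F_1F_2^\dagger F_1$ also agrees.

We claim that $F_0$ determines $D$. Join tokens $x$ and $y$ when $(F_0)_{xy}>0$, that is, when some state emits both. Since $F_0D=OO^\top$ is symmetric, $F_0$ determines $D$ up to one scalar on each connected component. Each state emits within a single component. So the sum of $D_{xx}$ over a component is the number of states that emit in it. The columns of $O$ are independent, so this number is the rank of the corresponding block of $F_0$. This fixes the scalars.

Thus $D=\tilde D$ and $OO^\top=\tilde O\tilde O^\top$. Both factors have full column rank, so $\tilde O=OR$ with $R$ orthogonal. Comparing column sums gives $R^\top\mathbf 1=\mathbf 1$, and hence $R\mathbf 1=\mathbf 1$. Comparing $F_1$ gives $\tilde T=R^\top TR$. ∎

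### A.2 Proof of Lemma 3

Suppose $R$ relates two equivalent HMMs, of which the first is $(\lambda,m)$-scattered. Then $R^\top\phi(x)=\tilde\phi(x)\ge0$ for every token $x$. Taking convex combinations shows that $R$ is admissible.

Conversely, let $R$ be admissible. The polytope $Q=\Delta\cap R\Delta$ contains $K_{\lambda,m}$, and hence a neighborhood of $\bar u$ in $\Delta$. So its vertices $u_1,\dots,u_d$ span $\mathbb R^k$, and $\mathbf 1=\sum_x\omega_xu_x$ for some strictly positive weights $\omega_x$.

Let $O$ have rows $\omega_xu_x^\top$. Both $O$ and $OR$ are nonnegative, with unit column sums, rank $k$ and no zero row. By Lemma 1, the HMMs $(O,T_\alpha)$ and $(OR,T_\alpha)$ are equivalent.

The convex hull of the posteriors is $Q$ for the first model and $\Delta\cap R^\top\Delta$ for the second. The latter contains $K_{\lambda,m}$ when $R^\top$ is admissible. ∎

### A.3 Proof of Lemma 4

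Each column $r$ sums to one. So $r^\top u\ge0$ on $K_{\lambda,m}$ if and only if $r^\top u\ge-L/k$ on $K_m$.

The set $K_m$ is the nonnegative part of the ball $B=\{\bar u+z:z\perp\mathbf 1,\ \|z\|\le\sigma/k\}$. The center of $B$ is strictly positive, so Slater's condition holds and
$$\min_{u\in K_m}r^\top u=\max_{p\ge0}\,\min_{u\in B}\,(r-p)^\top u,$$
with the maximum attained. For $n=p-r$, the inner minimum equals $-(\mathbf 1^\top n+\sigma\|n^\perp\|)/k$. ∎

## B Missing proofs for the rates

### B.1 Proof of Theorem 3: examples from generalized quadrangles

Since $m\le k/2$, we have $\sigma^2\le2m$. We need an admissible matrix with error at least $L^2/(20000\lambda m)$.

**Case 1: $L\ge20$.** Choose a power of two $q\ge2$ with $L/20<q\le L/10$. Let $G$ be the adjacency matrix of the collinearity graph in Section 2.4. It has $v=(q+1)(q^3+1)\le2q^4$ vertices, and each vertex is nonadjacent to $q^4$ others. Put
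$$E=\beta\Big(I-\frac Gq+\frac{J-I-G}{q^2}\Big),\qquad\beta=\frac q{(q+1)^2}.$$
Substituting the eigenvalues of $G$ shows that $E$ vanishes on $\mathbf 1$ and on the $(q-1)$-eigenspace, and is the identity on the remaining eigenspace. So $E$ is an orthogonal projection.

Because $L^4\le\lambda_*^{-4}\le16m$, we have $v\le m$. Let $b=\lfloor m/v\rfloor$, so that $b\ge m/(4q^4)$. With $J_b$ the $b\times b$ all-ones matrix, define
$$S=I-2E\otimes(J_b/b).$$
This is a symmetric orthogonal matrix of size $vb\le k$ that fixes $\mathbf 1$.

For a column $r$ of $S$, let $n$ be the positive part of the corresponding column of $I-S$. Then $r+n\ge0$. The vector $n$ has $b$ entries equal to $2\beta/b$ and $q^4b$ entries equal to $2\beta/(q^2b)$, and is zero elsewhere. Hence
$$\mathbf 1^\top n=2\beta(1+q^2)\le2q,\qquad\|n\|^2=\frac{8\beta^2}b\le\frac{32q^2}m.$$
The left side of the second inequality in (3) is at most $2q+8q\le L$, so $R[S]$ is admissible.

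The diagonal entries of $S$ equal $1-2\beta/b\ge5/9$, and all other entries are at most $2/9$. By (4),
$$\operatorname{err}(R[S])\ge\frac\beta b\ge\frac{\beta v}m=\frac{q(q^2-q+1)}m\ge\frac{3q^3}{4m}\ge\frac{3L^3}{32000\,m}\ge\frac{L^2}{11200\,\lambda m}.$$
The last step uses $1/\lambda=L+1\le21L/20$.

**Case 2: $L<20$.** Put $t=L^2/(400m)\le1/4$. Let $S$ be a rotation of $\mathbb R^3$ about $\mathbf 1$ whose diagonal entries equal $1-t$.

For its $j$th column $r$, take $n=e_j-r$. Then $\mathbf 1^\top n=0$ and $\sigma^2\|n\|^2\le4mt\le L^2$, so $R[S]$ is admissible. The diagonal entries exceed $1/\sqrt2$, so they are the largest entries of $S$. By (4) and $1/\lambda<21$,
$$\operatorname{err}(R[S])\ge\frac t2\ge\frac{L^2}{16800\,\lambda m}.\qquad∎$$

### B.2 Proof of (2): the rate for noisy anchors

**Upper bound.** Let $R$ be admissible and labeled as in Section 4.4, and put $\varepsilon_i=1-R_{ii}$. Since $q\ge4$, that section gives
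$$\varepsilon_i\le\frac1{2\sqrt q}\le\min\Big\{\frac14,\frac{5\lambda}8\Big\}.$$
As $R_{ii}$ is the largest entry of its row, we also have
$$0\le\sum_j(R_{ij}+\delta)(R_{ii}-R_{ij})=\frac{R_{ii}}\lambda-1-\delta.$$
So $\varepsilon_i\le1-\lambda$. This settles the case $\lambda=1$, and we now assume $\lambda<1$.

For $j\ne i$, put $y_{ij}=(R_{ij}+R_{ji})/2+\delta\ge0$, and let $V_i=\sum_{j\ne i}y_{ij}^2$. Then
$$\sum_{j\ne i}y_{ij}=\varepsilon_i+(k-1)\delta\le s:=\frac{1-\lambda^2}\lambda,$$
$$V_i\ge\frac14\sum_{j\ne i}\big[(R_{ij}+\delta)^2+(R_{ji}+\delta)^2\big]\ge\frac{1-R_{ii}^2}2\ge\frac78\varepsilon_i.$$

The matrix $I-(R+R^\top)/2$ is positive semidefinite. By the Schur product theorem, so is its entrywise cube, whose entries therefore have a nonnegative sum. Thus
$$\sum_i\varepsilon_i^3\ge\sum_{i\ne j}(y_{ij}-\delta)^3\ge\sum_i\Big(\frac{V_i^2}s-3\delta V_i\Big).$$
The second inequality uses $V_i^2\le s\sum_{j\ne i}y_{ij}^3$, by Cauchy–Schwarz, together with $\sum_{j\ne i}y_{ij}\ge(k-1)\delta$.

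Since $\lambda\le1/s$, we also have $\varepsilon_i^3\le\frac5{8s}\big(\frac87V_i\big)^2=\frac{40}{49s}V_i^2$. Combining the two estimates gives $\sum_iV_i^2\le\frac{49}3\delta s\sum_iV_i$. By Cauchy–Schwarz, the average of the $V_i$ is at most $\frac{49}3\delta s$. As $s\le2L$ and $\delta=L/k$,
$$\operatorname{err}(R)\le\frac1k\sum_i\varepsilon_i\le\frac{56}3\delta s\le\frac{38L^2}k.$$

**Lower bound.** Let $v$ be the largest number of the form $3^{2j+1}$ that is at most $k$. Then $v>k/9$ and $v\equiv3\pmod4$. Since $\delta\sqrt v\le c\sqrt{k/q}\le1/2$, we may choose $\theta\in[0,\pi/6]$ with $\sin\theta=\delta\sqrt v$. With the Paley matrix $C$, define
$$S=\cos\theta\,(I-J/v)+J/v+\delta C.$$
This matrix fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$. On $\mathbf 1^\perp$ it satisfies $SS^\top=(\cos^2\theta+\delta^2v)I=I$. Its entries are at least $-\delta$, so $R[S]$ is admissible.

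The diagonal entries of $S$ exceed $1/\sqrt2$, so they are its largest entries. They equal
$$1-(1-\cos\theta)(1-1/v)\le1-\delta^2(v-1)/2.$$
By (4), the error is at least $\delta^2(v-1)/4\ge\delta^2k/54=L^2/(54k)$. ∎
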